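# Global limit of a Radau collocation method applied to optimal control with unconstrained rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of the optimal values, as the polynomial degree tends to infinity, is determined for Radau collocation on $[-1,1]$ with the right end point collocated. The problems have a terminal cost, and unconstrained controls rotate each block of the state. The drift may be nonlinear. It is assumed to be suitably continuous, to grow at most linearly, and to have a one-sided Lipschitz constant below $1/4$. The scheme is then uniformly stable, yet its limit is not the original control system. A continuously differentiable path with the given initial value and nonvanishing blocks is a limit of discrete trajectories exactly when the defect in each block's energy balance has a nonnegative integral against $1/(1-st)$ for all $|s|<1$. The discrete reachable sets converge to a set given by a duality formula. For a standard two-spin transfer problem with a short horizon, the limit of the discrete maxima is found in closed form and is at least $2^{1/4}$ times the true optimum.

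## 1. Introduction

We study the global optimum of a collocation scheme for the problem

$$
\begin{array}{cl}
\text{minimize} & C(x(1))\\
\text{subject to} & \dot x_k(t)=g_k(t,x(t))+U_k(t)x_k(t),\quad 1\le k\le r,\quad t\in[-1,1],\\
& x(-1)=a .
\end{array}\tag{1.1}
$$

The state $x=(x_1,\dots,x_r)\in\mathbb R^n$ is divided into blocks $x_k\in\mathbb R^{n_k}$ with $n_k\ge2$. The control $U_k$ is any integrable function whose values are skew-symmetric matrices, and $C$ is continuous. Such systems model spins driven by fields of unrestricted amplitude [11, 13, 15].

Let $P_N$ be the Legendre polynomial of degree $N$. The Radau points $-1<\tau_1<\dots<\tau_N=1$ are the zeros of $P_N-P_{N-1}$. Their quadrature weights $\omega_i$ are positive, and the quadrature is exact through degree $2N-2$. With $\mathcal P_N^n$ the $\mathbb R^n$-valued polynomials of degree at most $N$, the scheme of [6, 8] is

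$$
\begin{array}{cl}
\text{minimize} & C(x(1))\\
\text{subject to} & \dot x_k(\tau_i)=g_k(\tau_i,x(\tau_i))+U_{ik}x_k(\tau_i),\quad U_{ik}^{\sf T}=-U_{ik},\quad\text{for all }i,k,\\
& x(-1)=a,\quad x\in\mathcal P_N^n .
\end{array}\tag{1.2}
$$

We write $\mathcal F_N$ for the set of feasible $x$, $\mathcal R_N=\{x(1):x\in\mathcal F_N\}$ for the discrete reachable set, and $J_N$ for the infimum in (1.2).

Hager, Hou, and Rao [8] analyze this scheme for general unconstrained problems. Under smoothness, strong convexity, and a bound of $1/4$ on the Jacobian of the dynamics, they obtain a discrete *local* minimizer that converges to the continuous solution. Their theory is extended in [3, 7]. It says nothing about the discrete *global* minimum, which can behave quite differently.

The test problem in [8] illustrates the difference. It minimizes $-x(1)$ subject to $\dot x=\frac52(-x+xu-u^2)$ and $x(-1)=1$. As $u$ varies, the right side takes every value up to $\frac52(x^2/4-x)$. Hence $x(t)=1+K(1+t)$ is feasible in the discrete problem for all large $K$, and the discrete infimum is $-\infty$ for every $N$.

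That failure is caused by quadratic growth. We ask what happens when the scheme is stable, so that the discrete states are uniquely determined and bounded independently of $N$ and of the controls. Do the discrete optimal values converge, and what problem does their limit solve? We answer both questions for (1.1).

Convergence of discrete costs to the true cost is proved by Kang [10] for a Lobatto scheme applied to feedback linearizable systems, after extra bounds are added to the discrete problem. Discrete costs below the true cost are studied in [5] for a bang-bang problem with a variable mesh. Infeasible limits caused by the discretization of control constraints are studied in [19]. We know of no earlier description of the limiting trajectories or reachable sets of (1.2).

Two assumptions are imposed on $g=(g_1,\dots,g_r)$.

- **(B1)** $g$ is continuous, $|g(t,x)|\le L(1+|x|)$, and $g(t,x)/(1+|x|)$ is continuous in $t$ uniformly in $x$.
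- **(B2)** For some $\nu<1/4$, we have $(x-y)^{\sf T}(g(t,x)-g(t,y))\le\nu|x-y|^2$ for all $t$, $x$, and $y$.

Assumption (B2) is a global, one-sided counterpart of the Jacobian bound in [8]. It allows arbitrarily strong damping. Distances are measured in the $\omega$-norm of [8]:

$$
\|x\|_\omega^2=|x(1)|^2+\sum_{i=1}^N\omega_i|x(\tau_i)|^2 .
$$

A continuously differentiable path $\xi:[-1,1]\to\mathbb R^n$ is *regular* if none of its blocks has a zero. Its *defects* are

$$
d_k[\xi]=2\xi_k^{\sf T}g_k(t,\xi)-\frac{d}{dt}|\xi_k|^2 .
$$

A regular path solves the differential equation in (1.1) for some control exactly when all its defects vanish. We call the path *admissible* if each defect $d=d_k[\xi]$ satisfies

$$
\int_{-1}^1\frac{d(t)}{1-st}\,dt\ge0\quad\text{for all }s\in(-1,1).\tag{1.3}
$$

**Theorem 1.1.** *Assume* (B1)–(B2), *and let $\xi$ be regular with $\xi(-1)=a$. There exist $x^N\in\mathcal F_N$ with $\|x^N-\xi\|_\omega\to0$ if and only if $\xi$ is admissible.*

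Thus a differential equation is replaced in the limit by a condition that is nonlocal in time. For example, let $r=1$, $g=0$, and $a\ne0$, so that true trajectories stay on a sphere. For small $K>0$, a path with $|\xi|^2=|a|^2+K(t-t^3)$ has defect $K(3t^2-1)$. This is the second derivative of $K(1-t^2)^2/4$, and two integrations by parts give (1.3). The path moves inside the sphere, then outside it, and finally returns to it.

To describe the reachable sets, let $\mathcal M$ be the set of bounded functions on $(-1,1)$ of the form

$$
\phi(t)=\int_{(-1,1)}\frac{d\mu(s)}{1-st},\tag{1.4}
$$

where $\mu$ is a finite nonnegative measure. These functions are convex. They extend, by the same formula, to absolutely continuous functions on $[-1,1]$, which are strictly positive unless $\mu=0$. For $\phi=(\phi_1,\dots,\phi_r)\in\mathcal M^r$, define

$$
h_\phi(t,x)=\sum_{k=1}^r\left(\dot\phi_k(t)|x_k|^2+2\phi_k(t)x_k^{\sf T}g_k(t,x)\right),\qquad
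\bar h_\phi(t)=\sup_{x\in\mathbb R^n}h_\phi(t,x)\in[0,\infty],
$$

$$
\mathcal B(\phi)=\sum_{k=1}^r\phi_k(-1)|a_k|^2+\int_{-1}^1\bar h_\phi(t)\,dt .
$$

**Theorem 1.2.** *Assume* (B1)–(B2). *For every $a\in\mathbb R^n$, the sets $\mathcal R_N$ converge in Hausdorff distance to the compact set*

$$
\mathcal R_\infty=\Big\{y\in\mathbb R^n:\ \sum_{k=1}^r\phi_k(1)|y_k|^2\le\mathcal B(\phi)\ \text{ for all }\phi\in\mathcal M^r\Big\}.
$$

*In particular, $J_N$ converges to the minimum of $C$ over $\mathcal R_\infty$.*

Differentiating $\sum_k\phi_k|x_k|^2$ along a trajectory shows that $\mathcal R_\infty$ contains the true reachable set. Hence $\lim J_N$ is at most the true optimal value. For a regular minimizer, equality requires a very special costate.

**Corollary 1.3.** *Assume* (B1)–(B2), *with $\nabla_xg$ and $\nabla C$ continuous. Suppose that* (1.1) *has a global minimizer with a continuous control and a regular state $x^*$. Let $\lambda^*$ be the costate with $\lambda^*(1)=\nabla C(x^*(1))$. If $J_N\to C(x^*(1))$, then*

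$$
-\frac{(\lambda_k^*)^{\sf T}x_k^*}{|x_k^*|^2}\in\mathcal M,\qquad 1\le k\le r .
$$

In particular, each of these quotients must be convex, must extend analytically to the upper and lower half-planes, and must vanish identically if it vanishes anywhere.

Several of our tools have classical sources.

- The energy inequality of Section 2 is a weighted form of the algebraic stability of Radau methods [2]. We prove it by Wanner's argument on the sign of a quadrature error [20].
- Weighted monotonicity estimates for the stage equations go back to Dekker [4]. For $r=1$ and $g=\nu x$, bounding $\mathcal R_N$ amounts to bounding the error growth function studied in [1, 9].
- The bound $\mathcal B(\phi)$ is of Krotov's type [12], and our separation argument follows the pattern of convex duality in control [18].
- The representation (1.4) is familiar from Löwner's theory of monotone matrix functions [14], and Lemma 4.1(d) is an elementary case of compensated compactness [17].

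The main new step is a construction of exactly feasible polynomials that realize every admissible defect.

Section 2 shows that a polynomial with a small residual is close to $\mathcal F_N$. Section 3 computes the effect of a high-degree oscillation on the residual. Theorem 1.1 and Corollary 1.3 are proved in Section 4, and Theorem 1.2 in Section 5. Section 6 evaluates the limit for a spin transfer problem. The Appendix contains the required facts about Legendre polynomials.

**Notation.** The Euclidean norm is $|\cdot|$, the norm of $L^2(-1,1)$ is $\|\cdot\|_2$, and distance to $\mathcal F_N$ refers to $\|\cdot\|_\omega$. Integrals without limits are over $[-1,1]$. We set $t=\cos\theta$ and $\tau_i=\cos\theta_i$, with angles in $[0,\pi]$. Constants $c$ never depend on $N$.

For quantities indexed by $N$ and $i$, we write $p_i\simeq q_i$ if $p_i-q_i$ is uniformly bounded and tends to zero uniformly for $\tau_i$ in compact subsets of $(-1,1)$. The measures $\sum_i\omega_i\delta_{\tau_i}$ converge weakly to $dt$. Therefore

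$$
\sum_{i=1}^N\omega_ip_i\to\int f\,dt\quad\text{if }p_i\simeq f(\tau_i),\tag{1.5}
$$

provided that $f$ is bounded on $(-1,1]$ and continuous on $(-1,1)$.

## 2. Stability

Everything in this section rests on the following inequality.

**Lemma 2.1.** *If $\phi(t)=1/(1-st)$ with $|s|<1$, and $z$ is a vector polynomial of degree at most $N$, then*

$$
\phi(1)|z(1)|^2\le\phi(-1)|z(-1)|^2+\sum_{i=1}^N\omega_i\left(\dot\phi|z|^2+2\phi z^{\sf T}\dot z\right)(\tau_i).\tag{2.1}
$$

*Proof.* Put $F=\phi|z|^2$. If $s\neq0$, then $F-|z(1/s)|^2\phi$ is a polynomial of degree less than $2N$, so $F^{(2N)}\ge0$ on $[-1,1]$. The same conclusion holds for $s=0$.

Let $p$, of degree at most $2N-2$, interpolate $\dot F$ doubly at $\tau_1,\dots,\tau_{N-1}$ and simply at $1$. For some $\zeta=\zeta(t)\in[-1,1]$,

$$
\dot F(t)-p(t)=\frac{F^{(2N)}(\zeta)}{(2N-1)!}\,(t-1)\prod_{i<N}(t-\tau_i)^2\le0 .
$$

Hence $\int\dot F\le\int p=\sum_i\omega_i\dot F(\tau_i)$, which is (2.1). ∎

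Since $\nu<1/4$, we can fix $s\in(-1,0)$ with $|s|/(1+|s|)>2\nu$. For $\phi_0=1/(1-st)$, there is then $c_0>0$ such that $\dot\phi_0+2\nu\phi_0\le-c_0$ and $\phi_0(1)\ge c_0$. By (2.1),

$$
c_0\|z\|_\omega^2\le\phi_0(-1)|z(-1)|^2+2\sum_{i=1}^N\omega_i\phi_0(\tau_i)\left(z^{\sf T}\dot z-\nu|z|^2\right)(\tau_i).\tag{2.2}
$$

The Schwarz inequality now gives the next result.

**Lemma 2.2.** *Let $\nu<1/4$. If $z\in\mathcal P_N^n$ satisfies $z^{\sf T}\dot z\le\nu|z|^2+p_i|z|$ at each $\tau_i$, then*

$$
\|z\|_\omega\le c\Big(|z(-1)|+\Big(\sum_i\omega_ip_i^2\Big)^{1/2}\Big),
$$

*where $c$ depends only on $\nu$.*

For $x\in\mathcal F_N$, skew-symmetry and (B2) allow the choice $p_i=|g(\tau_i,0)|$. Thus

$$
\|x\|_\omega\le c\quad\text{for all }x\in\mathcal F_N\text{ and all }N.\tag{2.3}
$$

Next we show that only the radial part of a residual matters.

**Lemma 2.3.** *Assume* (B1)–(B2). *If $\hat x\in\mathcal P_N^n$ and $\hat x_k(\tau_i)\neq0$ for all $i$ and $k$, then*

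$$
\operatorname{dist}(\hat x,\mathcal F_N)\le c|\hat x(-1)-a|+c\Big(\sum_{i,k}\omega_i\frac{d_k[\hat x](\tau_i)^2}{|\hat x_k(\tau_i)|^2}\Big)^{1/2},\tag{2.4}
$$

*where $c$ depends only on $\nu$.*

*Proof.* Given subspaces $E_i\subset\mathbb R^n$, we seek $x\in\mathcal P_N^n$ such that

$$
x(-1)=a,\qquad x(\tau_i)\in E_i,\qquad v_i:=\dot x(\tau_i)-g(\tau_i,x(\tau_i))\perp E_i\quad(1\le i\le N).\tag{2.5}
$$

Consider the map on $E_1\times\dots\times E_N$ that sends the values $x(\tau_i)$ to the projections of $\omega_i\phi_0(\tau_i)v_i$ onto $E_i$. It is continuous. By (B2) and (2.2), applied to the difference of two polynomials, it is strongly monotone. Hence (2.5) has exactly one solution.

Now let $e_{ik}=\hat x_k(\tau_i)/|\hat x_k(\tau_i)|$ and $E_i=\mathbb Re_{i1}\times\dots\times\mathbb Re_{ir}$. The difference $z=\hat x-x$ has $z(\tau_i)\in E_i$. It therefore satisfies the hypothesis of Lemma 2.2 with

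$$
p_i^2=\sum_k\frac{d_k[\hat x](\tau_i)^2}{4|\hat x_k(\tau_i)|^2}.
$$

So $\|\hat x-x\|_\omega$ is bounded by the right side of (2.4). It remains to show that $x$ lies in the closure of $\mathcal F_N$.

Let $v_{ik}$ be the $k$-th block of $v_i$, and put $X=x_k(\tau_i)$. If $X\ne0$, then $v_{ik}\perp X$, and the collocation equation holds with

$$
U_{ik}=(v_{ik}X^{\sf T}-Xv_{ik}^{\sf T})/|X|^2 .
$$

If $v_{ik}=0$, it holds with $U_{ik}=0$.

Suppose that $X=0$ and $v_{ik}\ne0$. Replace $e_{ik}$ by a nearby unit vector that is not orthogonal to $v_{ik}$, and let $\tilde x$ solve the new system (2.5). If $\tilde x_k(\tau_i)$ were zero, then $x$ and $\tilde x$ would both solve (2.5) with the factor $\mathbb Re_{ik}$ replaced by $\{0\}$. They would then coincide, contradicting the choice of the new vector. Hence $\tilde x_k(\tau_i)\neq0$.

The solution of (2.5) is unique and, by Lemma 2.2, bounded independently of the subspaces. It therefore depends continuously on $e_{ik}$. A sufficiently small change thus increases the number of nonzero vectors among the $x_k(\tau_i)$, while moving $x$ as little as we wish. After at most $rN$ such changes, we reach a point of $\mathcal F_N$. ∎

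Taking $E_i=\mathbb R^n$ and absorbing the rotations into $g(\tau_i,\cdot)$, the first paragraph of the proof also shows that each discrete control determines a unique discrete state.

## 3. Analysis of the residual

We will cancel the defect of a path by adding an oscillation whose values at interior collocation points have size $N^{-1/2}$ and whose derivative has size $N^{1/2}$. The product of the two has a limit, which we now describe.

The Chebyshev polynomials of the third kind are

$$
V_j(\cos\theta)=\frac{\cos(j+\frac12)\theta}{\cos\frac12\theta}.
$$

Given a vector polynomial $w=\sum_{j=0}^MA_jV_j$, define

$$
\alpha(\theta)=\sum_jA_j\cos(j+\tfrac12)\theta,\qquad \beta(\theta)=\sum_jA_j\sin(j+\tfrac12)\theta,
$$

$$
\rho[w](t)=\frac4\pi\,\alpha^{\sf T}\beta=\frac2\pi\sum_{j,l}A_j^{\sf T}A_l\sin(j+l+1)\theta .\tag{3.1}
$$

For $N\ge M+2$, the associated oscillation is the polynomial

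$$
z(t)=N\int_{-1}^t\sum_{j=0}^MA_jP_{N-1-j}(t')\,dt',\tag{3.2}
$$

of degree at most $N$. With $b_i=P_N(\tau_i)$, Proposition 8.1 in the Appendix gives

$$
\max_i|z(\tau_i)|\le cN^{-1/2},\qquad \dot z(\tau_i)\simeq Nb_iw(\tau_i),\qquad 2z(\tau_i)^{\sf T}\dot z(\tau_i)\simeq\rho[w](\tau_i).\tag{3.3}
$$

The large term $Nb_iw(\tau_i)$ is harmless when it is perpendicular to the state.

**Lemma 3.1.** *Assume* (B1)–(B2). *Let $\xi$ be a regular polynomial path, and let $w_1,\dots,w_r$ be polynomials with $\xi_k^{\sf T}w_k\equiv0$. Then*

$$
\limsup_{N\to\infty}\operatorname{dist}(\xi,\mathcal F_N)\le c|\xi(-1)-a|+c\sum_{k=1}^r\left\|\frac{d_k[\xi]-\rho[w_k]}{|\xi_k|}\right\|_2,
$$

*where $c$ depends only on $\nu$.*

*Proof.* Let $z_k$ be given by (3.2) with $w=w_k$, and put $\hat x=\xi+z$. For large $N$, Lemma 2.3 applies to $\hat x$. Also $\hat x(-1)=\xi(-1)$ and $\|z\|_\omega\to0$. We have

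$$
d_k[\hat x]=2\hat x_k^{\sf T}g_k(t,\hat x)-2\xi_k^{\sf T}\dot\xi_k-2z_k^{\sf T}\dot\xi_k-2\xi_k^{\sf T}\dot z_k-2z_k^{\sf T}\dot z_k .
$$

At the collocation points, the first three terms differ from $d_k[\xi]$ by a quantity that tends uniformly to zero. The fourth term is $\simeq0$, by (3.3) and $\xi_k^{\sf T}w_k=0$. Consequently,

$$
d_k[\hat x](\tau_i)\simeq d_k[\xi](\tau_i)-\rho[w_k](\tau_i).
$$

Insert this in (2.4) and use (1.5). ∎

## 4. $\omega$-norm approximation of admissible paths

To use Lemma 3.1, we must match $\rho[w_k]$ to a given defect while keeping $w_k$ perpendicular to the path. We first ignore the second requirement.

**Lemma 4.1.** *Let $w$ range over the polynomials with values in a fixed Euclidean space of dimension at least two.*

(a) *Each $\rho[w]$ satisfies* (1.3).

(b) *If $\phi\in L^2$ and $\int\phi\,\rho[w]\ge0$ for all $w$, then $\phi$ has the form* (1.4) *almost everywhere.*

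(c) *Every continuous $d$ satisfying* (1.3) *is an $L^2$ limit of functions $\rho[w]$.*

(d) *If polynomials $w^m$ converge weak-$*$ in $L^\infty$ to a polynomial $w$, then $\int_{-1}^t\rho[w^m]\to\int_{-1}^t\rho[w]$ uniformly in $t$.*

*Proof.* For $|\zeta|<1$, the expansion $\sin\theta/(1-2\zeta\cos\theta+\zeta^2)=\sum_{j\ge0}\zeta^j\sin(j+1)\theta$ yields

$$
\int\frac{\sin(j+1)\theta}{1-2\zeta t+\zeta^2}\,dt=\frac\pi2\zeta^j.\tag{4.1}
$$

The denominator equals $(1+\zeta^2)(1-st)$, where $s=2\zeta/(1+\zeta^2)$ ranges over $(-1,1)$. With $A(\zeta)=\sum_jA_j\zeta^j$, equations (3.1) and (4.1) give

$$
\int\frac{\rho[w]}{1-2\zeta t+\zeta^2}\,dt=|A(\zeta)|^2 .
$$

This proves (a).

For (b), put $m_j=\int\phi\sin(j+1)\theta\,dt$. By (3.1), all the Hankel matrices $(m_{j+l})$ are positive semidefinite. Hamburger's moment theorem provides a nonnegative measure $\mu_0$ on $\mathbb R$ whose moments are the $m_j$. The Riemann–Lebesgue lemma gives $m_j\to0$, so $\mu_0$ is concentrated on $(-1,1)$. The function

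$$
\tilde\phi(t)=\frac2\pi\int_{(-1,1)}\frac{d\mu_0(\zeta)}{1-2\zeta t+\zeta^2}
$$

has the form (1.4). By (4.1) and Fubini's theorem, $(\phi-\tilde\phi)\sin\theta$ is integrable and orthogonal to every $\sin(j+1)\theta/\sin\theta$. These functions span the polynomials in $t$, so $\phi=\tilde\phi$ almost everywhere.

For (c), note that $\rho[w]$ depends linearly on the polynomial $|A(\zeta)|^2$. Every real polynomial that is nonnegative on $\mathbb R$ is a sum of two squares, so the functions $\rho[w]$ form a convex cone. If $d$ were outside its closure, some $\phi\in L^2$ would satisfy $\int\phi d<0\le\int\phi\rho[w]$ for all $w$. Part (b) and Fubini's theorem then contradict (1.3).

For (d), the $w^m$ are uniformly bounded, and hence so are the functions $\alpha^m=w^m\cos\frac12\theta$. By orthogonality, $\beta^m$ has the same $L^2(0,\pi)$ norm as $\alpha^m$. Therefore $\rho[w^m]$ is bounded in $L^2(d\theta)$.

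Each coefficient $A_j^m$ is the integral of $w^m$ against a fixed $L^1$ function, so $A_j^m\to A_j$. By (3.1), each sine coefficient of $\rho[w^m]$ is a fixed finite sum of products of these coefficients, and so it converges to the corresponding coefficient of $\rho[w]$. It follows that $\rho[w^m]\to\rho[w]$ weakly in $L^2(d\theta)$, and hence weakly in $L^2(dt)$. The primitives then converge uniformly. ∎

Part (d) lets us concentrate $w$ on a set of small measure. On that set, the path can be turned perpendicular to $w$ at little cost in $L^2$.

**Lemma 4.2.** *Assume* (B1), *and let $\xi$ be regular and admissible. For each $\varepsilon>0$, there are polynomials $\hat\xi$ and $\hat w$ such that, for every $k$,*

$$
\hat\xi_k^{\sf T}\hat w_k\equiv0,\qquad|\hat\xi_k|\ge\tfrac12|\xi_k|,\qquad\|d_k[\hat\xi]-\rho[\hat w_k]\|_2\le\varepsilon,
$$

*and also $\|\hat\xi-\xi\|_2\le\varepsilon$ and $|\hat\xi(\pm1)-\xi(\pm1)|\le\varepsilon$.*

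*Proof.* The construction is carried out in all blocks at once. We describe it for block $k$ and omit this index from the auxiliary functions.

Fix $\delta\in(0,1/4)$. By Lemma 4.1(c), there is a polynomial $w$ with $\|d_k[\xi]-\rho[w]\|_2<\delta$. Its range has measure zero in $\mathbb R^{n_k}$, so after adding a small constant vector we may assume that $w$ has no zero in $[-1,1]$. Choose $C^1$ paths $Q$ and $\tilde Q$ in the rotation group $SO(n_k)$ such that the first column of $Q$ is $\xi_k/|\xi_k|$ and the second column of $\tilde Q$ is $w/|w|$.

Let $\chi\ge0$ be continuous, with period one and mean one, and supported within distance $\delta$ of $\mathbb Z+\frac12$. For an integer $m\geq2$, the set

$$
S^m=\{t\in[-1,1]:\operatorname{dist}(mt,\mathbb Z+\tfrac12)<2\delta\}
$$

has measure $8\delta$ and does not contain $\pm1$. Since $SO(n_k)$ is connected, it contains a $C^1$ path that equals $\tilde Q$ on the support of $\chi(mt)$ and equals $Q$ outside $S^m$. Let $e^m$ and $f^m$ be the first two columns of this path.

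Choose a polynomial $w^m$ within $1/m^2$, in the sup-norm, of

$$
\left(\chi(mt)|w|+\frac1m\right)f^m=\chi(mt)\,w+\frac1m f^m .
$$

The right side shows that $w^m\to w$ weak-$*$ in $L^\infty$. The left side shows that $w^m$ has no zero and that $w^m/|w^m|-f^m\to0$ uniformly. For large $m$, let $\hat e^m$ be the normalized projection of $e^m$ onto the orthogonal complement of $w^m$. It is continuously differentiable, and $\hat e^m-e^m\to0$ uniformly.

Now set

$$
q^m(t)=|\xi_k(t)|^2+\int_{-1}^t\big(\rho[w]-\rho[w^m]\big),\qquad\xi_k^m=\sqrt{q^m}\,\hat e^m .
$$

By Lemma 4.1(d), $q^m\to|\xi_k|^2$ uniformly. Hence $\xi^m$ is regular for large $m$, and $\xi^m-\xi\to0$ uniformly outside $S^m$. By construction, $\xi_k^m\perp w^m$ and

$$
d_k[\xi^m]-\rho[w^m]=\big(d_k[\xi]-\rho[w]\big)+2(\xi_k^m)^{\sf T}g_k(t,\xi^m)-2\xi_k^{\sf T}g_k(t,\xi).
$$

For large $m$, both this function and $\xi^m-\xi$ have $L^2$ norm at most $c\sqrt\delta$, where $c$ depends only on $\xi$ and $g$. Take $\delta$ small and then $m$ large, and put $\hat w_k=w^m$.

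Finally, let $p$ be a polynomial close to $\xi_k^m/|w^m|^2$ in $C^1$, and define

$$
\hat\xi_k=|w^m|^2p-(p^{\sf T}w^m)\,w^m .
$$

This polynomial is perpendicular to $w^m$ and is as close to $\xi_k^m$ in $C^1$ as we wish. It has all the required properties. ∎

Apply Lemma 3.1 to $\hat\xi$ and $\hat w$, use (1.5) to estimate $\|\hat\xi-\xi\|_\omega$, and let $\varepsilon\to0$. We obtain the following statement.

**Proposition 4.3.** *Assume* (B1)–(B2). *Every regular admissible path $\xi$ satisfies*

$$
\limsup_{N\to\infty}\operatorname{dist}(\xi,\mathcal F_N)\le c|\xi(-1)-a|,
$$

*where $c$ depends only on $\nu$.*

*Proof of Theorem 1.1.* Proposition 4.3 gives sufficiency. Conversely, suppose that $x^N\in\mathcal F_N$ and $\|x^N-\xi\|_\omega\to0$. Let $\phi=1/(1-st)$ and $F(t,x)=\dot\phi|x_k|^2+2\phi x_k^{\sf T}g_k(t,x)$. By Lemma 2.1 and skew-symmetry,

$$
\phi(1)|x_k^N(1)|^2\le\phi(-1)|a_k|^2+\sum_i\omega_iF(\tau_i,x^N(\tau_i)).
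$$

The function $F$ is continuous and grows at most quadratically. Hence, for every $\varepsilon>0$,

$$
|F(t,x)-F(t,\xi(t))|\le\varepsilon+c_\varepsilon|x-\xi(t)|^2 .
$$

The sum therefore tends to $\int F(t,\xi)\,dt$, and integration by parts gives $\int\phi\,d_k[\xi]\ge0$. ∎

*Proof of Corollary 1.3.* Let $\phi_k$ be the function in the statement, and fix a polynomial $w$. Keep the optimal control, and add $-\varepsilon\rho[w]x_k/(2|x_k|^2)$ to the right side of the $k$-th differential equation.

For small $\varepsilon>0$, the solution $\xi^\varepsilon$ starting from $a$ is regular. Its $k$-th defect is $\varepsilon\rho[w]$ and its other defects vanish, so it is admissible by Lemma 4.1(a). Theorem 1.1 and the adjoint formula for the first variation give

$$
\lim_{N\to\infty}J_N\le C(\xi^\varepsilon(1))=C(x^*(1))+\frac\varepsilon2\int\phi_k\,\rho[w]\,dt+o(\varepsilon).
$$

Hence $\int\phi_k\rho[w]\ge0$ for every $w$. Since $\phi_k$ is continuous on $[-1,1]$, Lemma 4.1(b) shows that $\phi_k\in\mathcal M$. ∎

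## 5. Reachable sets

Assumptions (B1)–(B2) are in force throughout this section. Suppose that $\mathcal B(\phi)<\infty$, so that $\bar h_\phi$ is finite almost everywhere. Letting $|x_k|\to\infty$ with the other blocks equal to zero, we find that

$$
\dot\phi_k\le2L\phi_k\ \text{ on }(-1,1),\qquad\text{and hence}\qquad\phi_k(1)\le e^{4L}\phi_k(-1).\tag{5.1}
$$

**Lemma 5.1.** *If $x^N\in\mathcal F_N$, then every limit point of $x^N(1)$ lies in $\mathcal R_\infty$.*

*Proof.* Fix $\phi\in\mathcal M^r$ with $\mathcal B(\phi)<\infty$. By (5.1) and monotone convergence, $\dot\phi_k$ is finite and continuous on $(-1,1]$, and it is obtained there by differentiating (1.4) under the integral sign. We may therefore integrate (2.1) with respect to the representing measures. Summing over the blocks gives

$$
\sum_k\phi_k(1)|x_k^N(1)|^2\le\sum_k\phi_k(-1)|a_k|^2+\sum_i\omega_ih_\phi(\tau_i,x^N(\tau_i)).\tag{5.2}
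$$

We claim that for each $\varepsilon>0$,

$$
h_\phi(t,x)\le\varepsilon|x|^2+c_\varepsilon\quad\text{on }(-1,1]\times\mathbb R^n.\tag{5.3}
$$

By (B1), $h_\phi/(1+|x|^2)$ is continuous in $t\in(-1,1]$ uniformly in $x$. Near any point of $(-1,1]$, we obtain (5.3) by comparison with a nearby $t'$ at which $\bar h_\phi(t')<\infty$. Near $-1$, choose such a $t'$ close to $-1$ and use $\dot\phi_k(t)\le\dot\phi_k(t')$ for $t<t'$. Compactness of $[-1,1]$ proves the claim.

Define $H_\varepsilon(t)=\sup_x\{h_\phi(t,x)-2\varepsilon|x|^2\}$. By (5.3), the supremum is attained in a ball independent of $t$. Thus $H_\varepsilon$ is continuous on $(-1,1]$, and $0\le H_\varepsilon\le\min(c_\varepsilon,\bar h_\phi)$. By (2.3), the last sum in (5.2) is at most $c\varepsilon+\sum_i\omega_iH_\varepsilon(\tau_i)$. By (1.5), its upper limit is at most $c\varepsilon+\int\bar h_\phi$. Let $\varepsilon\to0$. ∎

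The reverse inclusion is obtained by a separation argument.

**Lemma 5.2.** *If $y\in\mathcal R_\infty$, then there are regular admissible paths whose end points are arbitrarily close to $a$ and $y$.*

*Proof.* Given $\delta>0$, choose $\tilde a$ and $\tilde y$, within $c\sqrt\delta$ of $a$ and $y$, such that

$$
|\tilde a_k|^2=|a_k|^2+2e^{4L}\delta,\qquad|\tilde y_k|^2=|y_k|^2+\delta .\tag{5.4}
$$

Let $\mathcal X$ be the set of regular paths from $\tilde a$ to $\tilde y$. It is nonempty because $n_k\ge2$. We show that it contains an admissible path.

Let $K_s(t)$ be the multiple of $1/(1-st)$ with integral one. For $\xi\in\mathcal X$, put

$$
\Psi_k[\xi](s)=\int K_s\,d_k[\xi]\,dt .
$$

As $s\to\pm1$, the density $K_s$ concentrates at $\pm1$. Hence $\Psi_k[\xi]$ extends continuously to $[-1,1]$, with end values $d_k[\xi](\pm1)$.

*Step 1. The closure of $\Psi[\mathcal X]$ in the sup-norm is convex.* It suffices to approximate the midpoint of $\Psi[\xi']$ and $\Psi[\xi'']$ for $\xi',\xi''\in\mathcal X$. For any path, write $q_k=|\xi_k|^2$ and $p_k=2\xi_k^{\sf T}g_k(t,\xi)$. Let $\bar q_k$ and $\bar p_k$ be the averages of these functions over the two paths.

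The path with blocks $\sqrt{\bar q_k}\,\xi_k'/|\xi_k'|$ belongs to $\mathcal X$, and its functions $p_k$ agree with $\bar p_k$ at $\pm1$. Given $\varepsilon>0$, choose a compact interval $I\subset(-1,1)$ outside which they differ by less than $\varepsilon$.

Let $\xi^m\in\mathcal X$ agree with this path outside $I$. Within $I$, let it alternate between $\xi'$ and $\xi''$ on $2m$ equal subintervals, apart from transitions of total length at most $1/m$. Punctured balls in $\mathbb R^{n_k}$ are connected, so the $\xi^m$ can be chosen uniformly bounded. For $|s|<1$, the difference between $\Psi_k[\xi^m](s)$ and the midpoint is

$$
\int K_s(p_k^m-\bar p_k)\,dt+\int_I\dot K_s(q_k^m-\bar q_k)\,dt .
$$

The contribution from outside $I$ is at most $\varepsilon$ in absolute value. On $I$, both differences tend weak-$*$ to zero, while the families $K_s$ and $\dot K_s$ are uniformly bounded and equicontinuous. The integrals over $I$ thus tend to zero uniformly in $s$.

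*Step 2. Separation.* Suppose that $\mathcal X$ contains no admissible path. The closure of $\Psi[\mathcal X]$ then misses the open cone of functions whose components are all strictly positive. By the Hahn–Banach theorem, there are finite nonnegative measures $\mu_k$ on $[-1,1]$, not all zero, with $\sum_k\int\Psi_k[\xi]\,d\mu_k\le0$ on $\mathcal X$.

The functions $\phi_k=\int_{(-1,1)}K_s\,d\mu_k(s)$ are integrable and have the form (1.4). In terms of them,

$$
\sum_k\Big(\int\phi_k\,d_k[\xi]\,dt+\sum_{\pm}\mu_k(\{\pm1\})\,d_k[\xi](\pm1)\Big)\le0\quad\text{for all }\xi\in\mathcal X.\tag{5.5}
$$

*Step 3. Behavior at the end points.* For $0<\eta<1$, the functions

$$
\psi_\pm(t)=\frac2\eta\max\Big\{0,\,1-\frac{1\mp t}\eta\Big\}
$$

are probability densities concentrated near $\pm1$. Fix $\xi\in\mathcal X$ and a small $\varepsilon>0$. Rescale each block so that its squared length becomes

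$$
|\xi_k(t)|^2+\varepsilon\int_{-1}^t(1-\psi_--\psi_+).
$$

The new path lies in $\mathcal X$, and its defects are at least $\varepsilon(\psi_-+\psi_+)-c$, with $c$ independent of $\eta$. By (5.5), the quantities $\mu_k(\{\pm1\})/\eta$ and $\int\phi_k\psi_\pm$ remain bounded as $\eta\to0$. Hence $\mu_k(\{\pm1\})=0$, and the convex function $\phi_k$ is bounded. So $\phi$ is a nonzero element of $\mathcal M^r$.

*Step 4. Contradiction.* Integration by parts in (5.5) gives

$$
\sum_k\phi_k(-1)|\tilde a_k|^2+\int h_\phi(t,\xi(t))\,dt\le\sum_k\phi_k(1)|\tilde y_k|^2 .\tag{5.6}
$$

Since $n_k\ge2$, every bounded measurable path is the almost everywhere limit of a uniformly bounded sequence in $\mathcal X$. As $\dot\phi_k\in L^1$, inequality (5.6) holds for all such paths.

Take a dense sequence in $\mathbb R^n$ beginning with $0$, and let $\xi(t)$ be the first maximizer of $h_\phi(t,\cdot)$ among its first $m$ terms. Letting $m\to\infty$ and using monotone convergence, we may replace the integral in (5.6) by $\int\bar h_\phi$. In particular, $\mathcal B(\phi)<\infty$. By (5.1) and (5.4),

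$$
\mathcal B(\phi)\le\sum_k\phi_k(1)|y_k|^2-e^{4L}\delta\sum_k\phi_k(-1)<\sum_k\phi_k(1)|y_k|^2 .
$$

This contradicts $y\in\mathcal R_\infty$. ∎

*Proof of Theorem 1.2.* The set $\mathcal R_\infty$ is closed and contains $0$. By Lemma 5.2 and Proposition 4.3, $\operatorname{dist}(y,\mathcal R_N)\to0$ for each $y\in\mathcal R_\infty$. The sets $\mathcal R_N$ are uniformly bounded by (2.3), so $\mathcal R_\infty$ is compact. The convergence is uniform in $y$, because distance functions have Lipschitz constant one.

Conversely, Lemma 5.1 and (2.3) show that $\sup_{y\in\mathcal R_N}\operatorname{dist}(y,\mathcal R_\infty)\to0$. The assertion about $J_N$ follows from the continuity of $C$. ∎

## 6. Illustration

Consider the transfer of polarization between two coupled spins with relaxation rate $\gamma\ge0$ over a time $T>0$. The problem is solved analytically in [11] and is the first pseudospectral test problem in [13]. After scaling time to $[-1,1]$, it is to maximize $v_4(1)$ subject to

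$$
\dot v=\frac T2\begin{bmatrix}0&-u_1&0&0\\u_1&-\gamma&-1&0\\0&1&-\gamma&-u_2\\0&0&u_2&0\end{bmatrix}v,\qquad v(-1)=(1,0,0,0)^{\sf T}.\tag{6.1}
$$

This has the form (1.1) with $x_1=(v_1,v_2)$ and $x_2=(v_3,v_4)$, and (B1)–(B2) hold with $\nu=0$. Along a true trajectory, $|v|\le1$ and $\frac d{dt}|x_2|^2\le T|x_2|$. Hence the true optimal value is at most $T$.

**Proposition 6.1.** *Let $\kappa=1+2\gamma T$, and assume that $\kappa^2+4T^2\le2$. The supremum of $v_4(1)$ in the Radau discretization of* (6.1) *converges as $N\to\infty$ to*

$$
\eta=\frac{2T}{\sqrt{\kappa(\kappa^2+4T^2)}}\ \ge\ 2^{1/4}\,T .
$$

*Proof.* By Theorem 1.2, the limit $\eta$ exists and

$$
\eta^2=\inf\{\mathcal B(\phi):\phi\in\mathcal M^2,\ \phi_2(1)=1\}.
$$

We use the variable $\sigma=(1+t)/2\in[0,1]$ for the rest of the proof, and a prime denotes $d/d\sigma$. Then

$$
2h_\phi=\phi_1'(v_1^2+v_2^2)+\phi_2'(v_3^2+v_4^2)-(\kappa-1)(\phi_1v_2^2+\phi_2v_3^2)+2T(\phi_2-\phi_1)v_2v_3 .
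$$

Thus $\mathcal B(\phi)=\phi_1(0)$ if this form is negative semidefinite on $(0,1)$, and $\mathcal B(\phi)=\infty$ otherwise. Semidefiniteness forces $\phi_1\ne0$. In terms of $\psi_k=1/\phi_k$, it is equivalent to

$$
\psi_1'\ge0,\quad\psi_2'\ge0,\quad\big(\psi_1'+(\kappa-1)\psi_1\big)\big(\psi_2'+(\kappa-1)\psi_2\big)\ge T^2(\psi_1-\psi_2)^2 .\tag{6.2}
$$

By (5.1) and continuity, (6.2) then holds at $\sigma=1$ as well. Put $m=\kappa^2/(4T^2)$. We must show that $\eta^{-2}=\kappa(1+m)$.

The Schwarz inequality applied to (1.4) gives $\phi_k\phi_k''\ge2(\phi_k')^2$, so each $\psi_k$ is concave. With $b=\psi_1(1)$, it follows that $\psi_1'(1)\le b-\psi_1(0)$ and $\psi_2'(1)\le1$. At $\sigma=1$, inequality (6.2) now gives $\kappa(\kappa b-\psi_1(0))\ge T^2(b-1)^2$. Hence

$$
\psi_1(0)\le\kappa b-\frac{T^2}\kappa(b-1)^2\le\kappa(1+m),
$$

and so $\eta^{-2}\le\kappa(1+m)$.

For the opposite inequality, let $\psi_2=\sigma$, and let $\psi_1$ be affine with $\psi_1(0)=\kappa(1+m)$ and $\psi_1(1)=1+2m$. The hypothesis says that $1+m\le1/(2T^2)$. This implies $\kappa(1+m)\le2m$, so $\psi_1'>0$.

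The square root of the product in (6.2) is concave in $\sigma$, and $|\psi_1-\psi_2|$ is convex. It is therefore enough to check the last inequality in (6.2) at the end points. At $\sigma=1$, both sides equal $\kappa^2m$. At $\sigma=0$, the left side is $m+(\kappa-1)^2(1+m)\ge m$, while the right side is $T^2\kappa^2(1+m)^2\le m$.

Adding $\varepsilon>0$ to both $\psi_1$ and $\psi_2$ preserves (6.2). The results are positive affine functions, whose reciprocals lie in $\mathcal M$. After normalization, they give

$$
\eta^2\le\frac{1+\varepsilon}{\kappa(1+m)+\varepsilon}.
$$

Letting $\varepsilon\to0$ proves the formula for $\eta$. The lower bound follows from $\kappa(\kappa^2+4T^2)\le2\sqrt2$. ∎

For fixed $\gamma$, we have $\eta/T\to2$ as $T\to0$, although no true trajectory transfers more than $T$. The computations in [13] agree with the true optimum. There is no conflict, since they use a local solver, 25 Lobatto points, and a free final time.

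## 7. Conclusions

For problems of the form (1.1) satisfying (B1)–(B2), the optimal values of Radau collocation converge as the degree tends to infinity. In the limit, the energy balance of each block is weakened to the inequalities (1.3), and the reachable set is the set $\mathcal R_\infty$ of Theorem 1.2. Stability and consistency therefore do not ensure that the global discrete optimum is correct, and the error can be as large as in Proposition 6.1.

The controls here are unbounded and carry no cost, so the strong convexity hypothesis of [8] does not hold and its local theorem is unaffected. The proofs use a single interval with the right end point collocated. They give no rate of convergence, and they do not determine how quickly a bound on the controls may grow with $N$ before the spurious limit appears.

## 8. Appendix

We verify the properties of the oscillation used in Section 3.

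**Proposition 8.1.** *For each fixed vector polynomial $w$, the polynomial $z$ in* (3.2) *satisfies* (3.3).

*Proof.* We first estimate $b_i=P_N(\tau_i)=P_{N-1}(\tau_i)$. The identity $P_N+P_{N-1}=(1+t)P_{N-1}^{(0,1)}$ and the bound [16, Thm. 7.32.2]

$$
|P_{N-1}^{(0,1)}(\cos\theta)|\le cN^{-1/2}\theta^{-1/2}(\pi-\theta)^{-3/2},\qquad0<\theta<\pi,
$$

together with $|P_N|\le1$, give

$$
|b_i|\le1,\qquad N\theta_ib_i^2\le c\qquad(1\le i\le N).\tag{8.1}
$$

In particular, $b_i\simeq0$.

Laplace's formula [16, Thm. 8.21.2] states that, uniformly on compact subsets of $(0,\pi)$,

$$
P_N(\cos\theta)=\Big(\frac2{\pi N\sin\theta}\Big)^{1/2}\cos\Big((N+\tfrac12)\theta-\frac\pi4\Big)+O(N^{-3/2}).
$$

It implies that $P_N^2+P_{N-1}^2-2tP_NP_{N-1}=2\sin\theta/(\pi N)+O(N^{-2})$. At $\tau_i$, the left side equals $2(1-\tau_i)b_i^2$. Hence, uniformly on the same subsets,

$$
Nb_i^2=\frac1\pi\cot\frac{\theta_i}2+O(1/N).\tag{8.2}
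$$

Next, run the Legendre recurrence downward from $l=N-1$:

$$
P_{l-1}=\frac{2l+1}l\,tP_l-\frac{l+1}lP_{l+1}.
$$

Compare it with $V_{j+1}=2tV_j-V_{j-1}$, where $V_{-1}=V_0=1$. For each fixed $j\ge-1$, this gives

$$
P_{N-1-j}(\tau_i)=b_i\big(V_j(\tau_i)+O(1/N)\big)
$$

uniformly in $i$. We also have, for $l\ge1$ and $j\ge0$,

$$
\int_{-1}^tP_l=\frac{P_{l+1}-P_{l-1}}{2l+1},\qquad V_{j-1}-V_{j+1}=4\sin\tfrac12\theta\,\sin(j+\tfrac12)\theta .
$$

Substitution in (3.2) yields

$$
\dot z(\tau_i)=Nb_i\big(w(\tau_i)+O(1/N)\big),\qquad z(\tau_i)=b_i\big(2\sin\tfrac12\theta_i\;\beta(\theta_i)+O(1/N)\big).
$$

With (8.1), these formulas give the first two relations in (3.3). Their product is

$$
2z(\tau_i)^{\sf T}\dot z(\tau_i)=4Nb_i^2\sin\tfrac12\theta_i\;\beta(\theta_i)^{\sf T}w(\tau_i)+O(b_i^2),
$$

which is uniformly bounded by (8.1). Since $w=\alpha/\cos\frac12\theta$, equation (8.2) shows that it differs from $\frac4\pi\alpha(\theta_i)^{\sf T}\beta(\theta_i)$ by $O(1/N)$ on compact subsets of $(-1,1)$. This is the third relation. ∎
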